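# The Cost of Auditing Local Explanations Depends on Their Shape

Claude

*Autonomous unpublished manuscript*

## Abstract

A local explanation of a decision at a point $x$ consists of a region containing $x$ and a simple classifier that should imitate the model on that region. Bhattacharjee and von Luxburg showed that auditing such explanations takes roughly $1/\lambda$ data points, where the locality $\lambda$ is the smallest probability mass of a region. We ask whether the shape of the regions matters as well. For fixed tolerances, we determine the sample complexity of auditing convex regions under any known log-concave distribution on $\mathbb R^d$, for all $d$ above a constant. Up to a factor $\lambda^{\pm o(1)}$, it equals $1/\lambda$ when $\lambda\ge d^{-d}$. Its exponent then decreases until the rate reaches $\lambda^{-k/(k+1)}$, where the integer $k$ is determined by the tolerances. For hyper-rectangles, this last rate can set in much earlier. As a result, two classes of explanations with the same locality, on the same data, can differ in auditing cost by a factor exponential in the dimension.

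## 1 Introduction

A person who is refused a loan may be told that applicants "like them" are generally refused too. Such a statement is useful only if it is true, and the lender may have reasons to make it up. Bhattacharjee and von Luxburg (2024) formalized the task of checking it. An auditor sees random data points together with their decisions and explanations, and estimates how often the explanations misdescribe the model.

Their bounds depend on the explainer through one number, the locality $\lambda$. For tolerance $\epsilon$, about $\lambda^{-1+O(\epsilon)}$ points are necessary and about $\lambda^{-1}$ suffice. Dimension enters their analysis because it can force $\lambda$ to be small.

One part of their definition plays no role in their upper bound: the region given to $x$ must contain $x$. For arbitrary regions this requirement is empty. A provider can choose one set $S$ of mass $\lambda$ and give everybody the region $S\cup\{x\}$. All explanations then concern the same tiny population, which the auditor needs $1/\lambda$ points to encounter. But the regions used in practice are convex, and a convex region must also include everything between $x$ and $S$.

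This leads to our question: *how much does convexity prevent a provider from basing many explanations on the same few people, and how much data does this save the auditor?*

### 1.1 Our contributions: data requirements for convex explanations

Let $k$ be the least degree of a polynomial that approximates the auditor's error threshold within the allowed tolerances (Definition 3.2). Our main result, Theorem 4.1, gives the following rates for convex regions under every known log-concave distribution. They hold up to a factor $\lambda^{\pm o(1)}$, uniformly over all dimensions above a constant.

| Locality | Sample complexity |
|---|---|
| $\lambda\ge d^{-d}$ | $\lambda^{-1}$ |
| $d^{-(k+1)d}\le\lambda\le d^{-d}$ | $d^{d/k}\,\lambda^{-(k-1)/k}$ |
| $\lambda\le d^{-(k+1)d}$ | $\lambda^{-k/(k+1)}$ |

In fixed dimension, the last rate is tight up to constants. Thus an audit can succeed although almost none of the audited regions contains a second data point. The table also shows that dimension is an obstacle even when locality is held fixed.

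The upper bound combines a geometric inequality for convex sets (Theorem 4.4) with an auditor that exploits any inequality of this type (Theorem 4.3). The same auditor applies to the hyper-rectangles of Anchors (Ribeiro et al., 2018) and to the balls associated with gradient methods. For hyper-rectangles on the cube, the optimal rate is $\lambda^{-k/(k+1)}$ already when $\lambda\le e^{-C_0d}$, for a constant $C_0$ (Theorem 5.1).

### 1.2 Related Work

The closest work is Bhattacharjee and von Luxburg (2024), whose framework we use. Their lower bound takes a fixed partition into hyper-rectangles and labels it randomly, using biases with matching moments. We borrow this labeling, but our regions overlap and are hidden from the auditor. Their bounds cover more distributions than our main theorem, but leave the exponent of $\lambda$ undetermined. To our knowledge, no polynomial improvement on their upper bound, and no separation between shapes, was known.

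Dasgupta et al. (2022) estimate the average faithfulness of explanations, with a bias that is small once most explanations apply to several sample points. Yadav et al. (2022), Dhurandhar et al. (2024) and Havasi et al. (2024) check individual explanations by sampling or querying inside their regions. Li et al. (2021) use a different measure of overlap to prove generalization bounds, in which more overlap is beneficial.

Several of our tools come from elsewhere. The duality between polynomial approximation and moment matching is standard in functional estimation (Lepski et al., 1999; Jiao et al., 2015; Wu and Yang, 2016). Exponents of the form $1-1/k$ are familiar from counting $k$-fold collisions (Acharya et al., 2017). Halos come from the theory of differentiation of integrals (de Guzmán, 1975). Theorem 4.4 adapts the bush argument for the Kakeya and Nikodym problems (Bourgain, 1991) from tubes to arbitrary convex sets and log-concave measures.

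Our auditor uses the filter of Landweber (1951), in a way suggested by the connection between expansion and spectrum in Arora et al. (2010). Its analysis uses greedy selection (Córdoba and Fefferman, 1975), sample compression (Littlestone and Warmuth, 1986), and truncation of importance weights (Chatterjee and Diaconis, 2018).

## 2 Local Explanations

### 2.1 Preliminaries

Let $\mu$ be a distribution on $\mathbb R^d$ and $f:\mathbb R^d\to\{\pm1\}$ a classifier. We write $\mu(S\mid R)=\mu(S\cap R)/\mu(R)$, and $|R|$ for volume. We call $\mu$ **log-concave** if it has a density $p$ with $p((1-t)x+ty)\ge p(x)^{1-t}p(y)^t$ for $t\in(0,1)$. Gaussians and uniform distributions on convex bodies are examples. Log-concave densities are bounded, and their marginals are log-concave (Prékopa, 1973).

A **local explainer** $E$ outputs at each $x$ a pair $E(f,x)=(R_x,g_x)$, where $x\in R_x$ and $g_x:R_x\to\{\pm1\}$. All these objects are assumed jointly measurable. The **local loss**, **explainability loss** and **locality** are
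$$L(x)=\mu(\{y:g_x(y)\ne f(y)\}\mid R_x),\qquad L_\gamma=\mu(\{x:L(x)\ge\gamma\}),\qquad \Lambda=\inf_{x\in \operatorname{supp}\mu}\mu(R_x).$$

### 2.2 Examples of shapes

A **shape** $\mathcal R$ specifies, for each $x$, the regions containing $x$ that an explainer may output there. We consider all convex sets ($\mathcal K_d$), all products of intervals ($\mathcal H_d$), and all Euclidean balls centered at $x$ ($\mathcal B_d^\circ$).

Our upper bounds allow arbitrary local classifiers. Our lower bounds use only the constant classifier $g_x\equiv f(x)$.

### 2.3 A measure of how much regions can overlap

We want to measure how many people can be given an explanation that is largely about one set $S$.

**Definition 2.1.** The **halo** $H_{\alpha,\lambda}(S)$ is the set of points $x$ at which some allowed region $R$ satisfies $\mu(R)\ge\lambda$ and $\mu(S\mid R)\ge\alpha$. The **overlap** $W(\alpha)\in[0,\infty]$ of $\mathcal R$ under $\mu$ is the least number such that
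$$\mu(H_{\alpha,\lambda}(S))\le W(\alpha)\,\frac{\mu(S)^2}{\lambda}$$
for all measurable $S$ and all $\lambda>0$. The left side is an outer measure if necessary.

In particular, a set of mass $\lambda$ can serve a population at most $W(\alpha)$ times its own size.

## 3 The Auditing Framework

Fix a threshold $\gamma$ and tolerances $\epsilon_1,\epsilon_2$. Put $\gamma_\pm=\gamma(1\pm\epsilon_1)$, and assume $0<\gamma_-<\gamma_+<1$ and $0<\epsilon_2<1/2$. The auditor receives i.i.d. points from $\mu$, with their labels and explanations. It **succeeds** if its output lies in
$$[L_{\gamma_+}-\epsilon_2,\ L_{\gamma_-}+\epsilon_2].$$

**Definition 3.1.** The **sample complexity** $N(\mu,\mathcal R,\lambda)$ is the least number of points with which some auditor succeeds with probability at least $2/3$, for every $f$ and every explainer of shape $\mathcal R$ with $\Lambda\ge\lambda$.

Taking a median of $O(\log(1/\delta))$ repetitions reduces the failure probability to $\delta$.

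The auditor may depend on $\mu$. This is also the case in the lower bound of Bhattacharjee and von Luxburg, although their algorithm does not use $\mu$. Appendix B.5 shows that approximate knowledge of $\mu$ is enough.

The tolerances affect our exponents through a single integer.

**Definition 3.2.** Let $\Delta_j$ be the infimum of those $\epsilon\ge0$ for which some polynomial $P$ of degree at most $j$ satisfies
$$\mathbf 1[t\ge\gamma_+]-\epsilon\le P(t)\le \mathbf 1[t\ge\gamma_-]+\epsilon\qquad\text{for all }t\in[0,1].$$
The **degree of the audit** is the least $k$ with $\Delta_k<\epsilon_2$.

This degree is finite by the Weierstrass theorem. **We assume throughout that $k\ge3$ and $\epsilon_2\ne\Delta_{k-1}$.** The second assumption excludes countably many values of $\epsilon_2$ and is used only for lower bounds.

The first assumption holds whenever $\epsilon_1,\epsilon_2<1/48$ and $\gamma<1/3$, which is the range of the earlier lower bound. Indeed, $P$ rises by at least $1-2\epsilon_2$ on $[\gamma_-,\gamma_+]$, while Bernstein's inequality gives $|P'(t)|\le k(\frac12+\epsilon_2)/\sqrt{t(1-t)}$. Hence $k\ge0.7/(\epsilon_1\sqrt\gamma)$ in that range.

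Coarser audits have smaller degree. For $\gamma_-=0.1$ and $\gamma_+=0.9$, symmetrizing $P$ gives $\Delta_2=\Delta_1=1/18$, and $3t^2-2t^3$ gives $\Delta_3\le0.028$. So $\epsilon_2=0.05$ yields $k=3$.

From now on, constants depend only on $\gamma,\epsilon_1,\epsilon_2$ and on any parameter shown as a subscript. In particular, they do not depend on $d$, $\mu$ or $\lambda$.

## 4 How much data is needed to audit convex explanations?

The three rates from the introduction combine into
$$N^*(d,\lambda)=\max\Big\{\lambda^{-k/(k+1)},\ \lambda^{-1}\min(1,d^d\lambda)^{1/k}\Big\}.$$

**Theorem 4.1 (sample complexity for convex regions).** *There are constants $d_0,\lambda_0>0$ such that for every $\eta\in(0,1)$, every $d\ge d_0$, every log-concave $\mu$ on $\mathbb R^d$, and every $\lambda\le\lambda_0$,*
$$c_\eta\,\lambda^{\eta}N^*(d,\lambda)\ \le\ N(\mu,\mathcal K_d,\lambda)\ \le\ C_\eta\,\lambda^{-\eta}N^*(d,\lambda).$$
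*If also $\lambda\le d^{-(k+2)d}$, then $N(\mu,\mathcal K_d,\lambda)=\Theta(\lambda^{-k/(k+1)})$.*

We derive this from the next three theorems.

### 4.1 A lower bound for convex regions

**Theorem 4.2 (lower bound).** *There are constants $d_0,\lambda_0>0$ such that for all $\eta,d,\mu,\lambda$ as in Theorem 4.1,*
$$N(\mu,\mathcal K_d,\lambda)\ge\max\Big\{c\,\lambda^{-k/(k+1)},\ c_\eta\,\lambda^{-1+\eta}\min(1,d^d\lambda)^{1/k}\Big\}.$$

For tight tolerances, the first exponent is at least $1-1.5\,\epsilon_1\sqrt\gamma$. The earlier exponent was $1-O(\max(\epsilon_1,\epsilon_2))$.

**Proof intuition of Theorem 4.2:** Most of the volume of a $d$-dimensional cone lies within $O(1/d)$ of its base, relative to its height. A block of space therefore has a *core*, of relative mass roughly $d^{-d}$, that carries almost all the mass of cones reaching almost every point of the block.

We place two cores in each block. Their error rates come from two distributions that agree in their first $k-1$ moments, and the explainer consistently points to cores of one type. To learn which type, the auditor needs $k$ labels from one core and an explanation from the same block. The two terms in the bound come from the probability of this event. The proof is in Appendix A.

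### 4.2 An upper bound in terms of overlap

Our upper bound applies to every distribution and every shape.

**Theorem 4.3 (upper bound).** *There is a constant $\alpha>0$ such that for all $\mu$, all $\mathcal R$, and all $\lambda,\eta\in(0,1)$,*
$$N(\mu,\mathcal R,\lambda)\le C_\eta\Big(\lambda^{-k/(k+1)}+\lambda^{-1}\min\big(1,W(\alpha)\lambda^{1-\eta}\big)^{1/k}\Big).$$

**Proof intuition of Theorem 4.3:** It suffices to estimate $k$ moments of the local loss. The $k$th moment can be estimated from $k$-tuples of points that fall in a common observed region. This fails if the relevant tuples are concentrated on a small set, as may happen where many regions overlap.

In such crowded areas, however, the loss on a piece of one region is close to a linear combination of the losses on many other pieces. The overlap bound forces those pieces to cover a large set. Making this replacement in two of the $k$ factors exactly compensates for the crowding. The proof is in Appendix B.

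It remains to bound the overlap of convex sets.

**Theorem 4.4 (overlap of convex regions).** *Under every log-concave distribution on $\mathbb R^d$, the shape $\mathcal K_d$ has $W(\alpha)\le(C_\alpha d)^d$ for all $\alpha\in(0,1)$.*

**Proof intuition of Theorem 4.4:** If $S$ fills a constant fraction of $R_x$, then many points $y\in S$ can be moved about $1/d$ of the way towards $x$ and land at another point $z\in S$. The pair $(y,z)$ determines $x$, with a Jacobian of about $d^d$. Such pairs have total mass at most $\mu(S)^2$. The proof is in Appendix C.

*Proof of Theorem 4.1.* The lower bounds are Theorem 4.2. If $d^d\lambda\ge1$, Theorem 4.3 gives $O(1/\lambda)$. Otherwise $C^d\le C_\eta d^{\eta d}\le C_\eta\lambda^{-\eta}$ for any constant $C$, so Theorem 4.4 gives
$$W(\alpha)\lambda^{1-\eta}\le C_\eta\, d^d\lambda^{1-2\eta}.$$
Theorem 4.3 now gives the upper bound, since $2/k\le1$. If $d^d\le\lambda^{-1/(k+2)}$, take $2\eta=\frac1{k+1}-\frac1{k+2}$. Both terms in Theorem 4.3 are then $O(\lambda^{-k/(k+1)})$. ∎

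## 5 Rectangles and balls can be exponentially cheaper to audit

Practical explainers use more rigid regions than general convex sets, and rigid regions overlap less.

**Theorem 5.1 (rectangles and balls).** *There is a constant $C_0$ such that the following hold whenever $\lambda\le e^{-C_0d}$.*

1. *For every $\mu$, we have $N(\mu,\mathcal B^\circ_d,\lambda)=O(\lambda^{-k/(k+1)})$.*
2. *For every product distribution $\mu$, we have $N(\mu,\mathcal H_d,\lambda)=O(\lambda^{-k/(k+1)})$.*
3. *If $\mu$ is uniform on $[0,1]^d$ and $d$ exceeds a constant, then $N(\mu,\mathcal H_d,\lambda)=\Theta(\lambda^{-k/(k+1)})$.*

The proof is in Appendix D. Part 3 settles the dependence on $\lambda$, for the uniform distribution, for the class of explainers in the lower bound of Bhattacharjee and von Luxburg.

They argue that locality is often exponentially small in the dimension. Consider this regime on the cube, with $\lambda=e^{-C_0d}$ and $d\to\infty$. Hyper-rectangles require $\Theta(\lambda^{-k/(k+1)})$ points. Convex regions require $\lambda^{-1+o(1)}$ points, because eventually $\lambda\ge d^{-d}$. The ratio is exponential in $d$, although the distribution, locality and tolerances are the same.

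## 6 Conclusion

The cost of an audit depends on the mass of the regions and also on how many explanations their shape allows to rest on the same people. Convexity lowers the exponent of $1/\lambda$ only below locality $d^{-d}$, while rectangles and centered balls lower it much sooner. A regulator can therefore reduce the cost of auditing by prescribing the format of explanations.

These savings do not make auditing easy. They are modest for tight tolerances, and our constants are large. We have not determined the rates for $k\le2$ or for $d<d_0$, and our bounds for $\lambda>d^{-(k+2)d}$ match only up to a factor $\lambda^{o(1)}$.

## References

- Acharya, J., Orlitsky, A., Suresh, A. T., and Tyagi, H. (2017). Estimating Rényi entropy of discrete distributions. *IEEE Trans. Inf. Theory*.
- Arora, S., Barak, B., and Steurer, D. (2010). Subexponential algorithms for unique games and related problems. *FOCS*.
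- Bhattacharjee, R. and von Luxburg, U. (2024). Auditing local explanations is hard. arXiv:2407.13281.
- Bourgain, J. (1991). Besicovitch type maximal operators and applications to Fourier analysis. *Geom. Funct. Anal.*
- Chatterjee, S. and Diaconis, P. (2018). The sample size required in importance sampling. *Ann. Appl. Probab.*
- Córdoba, A. and Fefferman, R. (1975). A geometric proof of the strong maximal theorem. *Ann. of Math.*
- Dasgupta, S., Frost, N., and Moshkovitz, M. (2022). Framework for evaluating faithfulness of local explanations. arXiv:2202.00734.
- de Guzmán, M. (1975). *Differentiation of Integrals in $\mathbb R^n$*. Springer.
- Dhurandhar, A. et al. (2024). Trust regions for explanations via black-box probabilistic certification. arXiv:2402.11168.
- Füredi, Z. and Loeb, P. (1994). On the best constant for the Besicovitch covering theorem. *Proc. Amer. Math. Soc.*
- Havasi, M. et al. (2024). Guarantee regions for local explanations. arXiv:2402.12737.
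- Jiao, J., Venkat, K., Han, Y., and Weissman, T. (2015). Minimax estimation of functionals of discrete distributions. *IEEE Trans. Inf. Theory*.
- Landweber, L. (1951). An iteration formula for Fredholm integral equations of the first kind. *Amer. J. Math.*
- Lepski, O., Nemirovski, A., and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields*.
- Li, J., Nagarajan, V., Plumb, G., and Talwalkar, A. (2021). A learning theoretic perspective on local explainability. *ICLR*.
- Littlestone, N. and Warmuth, M. (1986). Relating data compression and learnability. Manuscript.
- Prékopa, A. (1973). On logarithmic concave measures and functions. *Acta Sci. Math.*
- Ribeiro, M. T., Singh, S., and Guestrin, C. (2018). Anchors: High-precision model-agnostic explanations. *AAAI*.
- Wu, Y. and Yang, P. (2016). Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Trans. Inf. Theory*.
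- Yadav, C., Moshkovitz, M., and Chaudhuri, K. (2022). XAudit: A theoretical look at auditing with explanations. arXiv:2206.04740.

## A Proof of Theorem 4.2

### A.1 Definitions and lemmas

We first fix the two distributions of error rates.

**Lemma A.1.** *There are $\xi>0$ and probability measures $\nu_0,\nu_1$ on $[0,1]$, with equal moments up to order $k-1$, such that*
$$\nu_1([\gamma_++2\xi,1])-\nu_0([\gamma_--2\xi,1])\ge2\epsilon_2+8\xi.$$

A **slab** is a set obtained by restricting the first coordinate to an interval.

**Definition A.2.** Let $0<v\le s$, and let $B$ be a slab of positive mass. A **$(v,s)$-hub** in $B$ consists of disjoint sets $V,S^0,S^1\subseteq B$ and allowed regions $R_x^0,R_x^1\subseteq B$ at every $x\in V$. We require that for $b\in\{0,1\}$,
$$\mu(V\mid B)\ge1-\xi,\qquad \mu(S^b\mid B)\le s,\qquad \mu(R^b_x\mid B)\ge v,\qquad \mu(S^b\mid R_x^b)\ge1-\xi.$$
We call $S^0$ and $S^1$ the **cores**.

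**Lemma A.3.** *Suppose $\mu$ has a density, $\mathcal R\in\{\mathcal K_d,\mathcal H_d\}$, and every slab of positive mass has a $(v,s)$-hub. If $\lambda\le\xi^2v/50$, then*
$$N(\mu,\mathcal R,\lambda)\ge\frac v{8s}\max\Big\{\lambda^{-k/(k+1)},\ \lambda^{-1}(\lambda/v)^{1/k}\Big\}.$$

**Lemma A.4.** *There are constants $d_0,C$ such that if $\mu$ is log-concave and $d\ge d_0$, every slab of positive mass has a $(d^{-d}/64,\,(C/d)^d)$-hub with convex regions.*

### A.2 Main Proof

Let $d_0\le h\le d$. Apply Lemma A.4 to the marginal of $\mu$ on the first $h$ coordinates, and take the product of every set with $\mathbb R^{d-h}$. This gives hubs for $\mu$. With $c_1=\xi^2/3200$, Lemma A.3 shows that whenever $\lambda\le c_1h^{-h}$,
$$N(\mu,\mathcal K_d,\lambda)\ge C^{-h}\max\Big\{\lambda^{-k/(k+1)},\ \lambda^{-1}(h^h\lambda)^{1/k}\Big\}.$$
Set $\lambda_0=c_1d_0^{-d_0}$. The choice $h=d_0$ gives the first bound of the theorem.

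For the second bound, take the largest $h\le d$ with $\lambda\le c_1h^{-h}$. Either $h=d$, or maximality and $(h+1)^{h+1}\le e(h+1)h^h$ give $h^h\lambda\ge c_1/(e(h+1))$. In both cases $h^h\lambda\ge C^{-h}\min(1,d^d\lambda)$, after enlarging $C$. Finally, $h^h\le1/\lambda$ implies $C^{-2h}\ge c_\eta\lambda^\eta$. ∎

### A.3 Constructing $f$ and $E$

*Proof of Lemma A.3.* Divide space into $J=\lfloor v/\lambda\rfloor$ slabs of equal mass, and fix a hub in each. Note that $J\ge v/(2\lambda)\ge25/\xi^2$. Divide every core into finitely many cells of mass at most $\lambda\xi^3/100$.

For each $\omega\in\{0,1\}$ we define a random instance, using independent randomness in different slabs. In slab $j$:

1. Draw a fair bit $\sigma_j$. Give each core $S^b$ an independent bias drawn from $\nu_{b\oplus\sigma_j}$.
2. Independently for each cell of a core, set $f=-1$ on the cell with probability equal to the bias of that core. Set $f=+1$ everywhere else.
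3. Give each $x\in V$ the region $R_x^{\sigma_j\oplus\omega}$. Give all other points the region $\mathbb R^d$. Always use $g_x\equiv f(x)$.

All regions have mass at least $v/J\ge\lambda$.

**The two cases require different answers.** Let $t_j$ be the bias of the core $S^{\sigma_j\oplus\omega}$ in slab $j$. The $t_j$ are i.i.d. with law $\nu_\omega$.

Condition on the bits and biases, and let $x\in V$ in slab $j$. Then $L(x)$ has mean within $\xi$ of $t_j$ and variance at most $\xi^3/100$. Hence $|L(x)-t_j|>2\xi$ with probability at most $\xi/100$. By Markov's inequality, with probability at least $0.99$ such points have total mass at most $\xi$. The points outside the sets $V$ have mass at most $\xi$ as well.

By Chebyshev's inequality, the fraction of the $t_j$ in a fixed interval is within $\xi$ of its expectation with probability at least $0.99$. So, with probability at least $0.98$,
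$$L_{\gamma_+}\ge\nu_1([\gamma_++2\xi,1])-3\xi\ \ \text{ if }\omega=1,\qquad L_{\gamma_-}\le\nu_0([\gamma_--2\xi,1])+3\xi\ \ \text{ if }\omega=0.$$
By Lemma A.1, a fixed threshold then separates the successful answers in the two cases. A valid auditor thus identifies either value of $\omega$ with probability at least $2/3-0.02$. Consequently, the two laws of its input have total variation distance greater than $1/4$.

**The two cases look alike.** Condition on the positions of the $n$ sample points. The observations in different slabs are independent, and their law in slab $j$ does not depend on $\omega$ in either of the following situations.

- No sample point lies in $V$. The observations are then determined by $f$, whose law does not depend on $\omega$.
- Each core contains fewer than $k$ sample points. The probability of any label pattern in a core is a polynomial of degree less than $k$ in its bias. Since the moments match, the labels are independent of $\sigma_j$. The regions are determined by $\sigma_j\oplus\omega$, which is a fair bit independent of the labels.

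The total variation distance is therefore at most the probability that some slab has both $k$ points in one core and a point in $V$. By a union bound, this is at most
$$2J\Big(\frac{ns}J\Big)^k\min\Big(1,\frac nJ\Big)\le2\Big(\frac{2n\lambda s}v\Big)^k\min\Big(\frac v\lambda,\,n\Big).$$
If $n$ is at most the bound in the lemma, the right side is at most $2\cdot4^{-k}<1/4$. ∎

### A.4 Constructing hubs

*Proof of Lemma A.4.* Conditioning on a slab preserves log-concavity, so we write $\mu$ for the conditional distribution. Let $p$ be its density and $p^*=\sup p$. Translate so that $p(0)\ge p^*/2$.

The convex set $A=\{p\ge16^{-d}p^*\}$ lies in the slab and contains $0$. By Lemma C.1, $\mu(A)\ge1-2^{-d}$, and so $\frac12\le p^*|A|\le16^d$. For $0<u\le d$, put $A_u=(u/d)A$. Log-concavity gives
$$\tfrac12\,16^{-u}p^*\le p\le p^*\qquad\text{on }A_u.\tag{1}$$

Fix $x\in A$ and $u,w>0$ with $u+w\le d$, and let $R=\operatorname{conv}(\{x\}\cup A_u)$. Every point of $R$ has the form $(1-t)y+tx$ with $y\in A_u$. If $t\le w/d$, this point lies in $A_{u+w}$. Otherwise it lies in $(1-w/d)R+(w/d)x$. Hence
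$$|R\setminus A_{u+w}|\le e^{-w}|R|.$$
Taking $w=1$ and using (1) gives $\mu(R)\ge\frac14 16^{-u-1}p^*|R|$. For $w\ge1$ we obtain
$$\mu(R\setminus A_{u+w})\le4\cdot16^{u+1}e^{-w}\mu(R).$$
Define $u^+=u+\log(8\cdot16^{u+1}/\xi)$. We have shown that $\mu(A_{u^+}\mid R)\ge1-\xi/2$ whenever $u^+\le d$.

Now take the constants $u_0=1$ and $u_1=2u_0^+$. For $d\ge u_1^+$, set
$$R_x^b=\operatorname{conv}(\{x\}\cup A_{u_b}),\qquad S^0=A_{u_0^+},\qquad S^1=A_{u_1^+}\setminus S^0,\qquad V=A\setminus A_{u_1^+}.$$
By (1), every region has mass at least $\mu(A_1)\ge d^{-d}/64$. The cores have total mass at most $(16u_1^+/d)^d$, so $\mu(V)\ge1-\xi$ for large $d$. Finally,
$$\mu(S^0)\le2^{-d}p^*|A_{u_1}|\le2^{1-d}16^{u_1}\mu(R_x^1).$$
For large $d$ this is at most $\frac\xi2\mu(R_x^1)$. Thus $\mu(S^b\mid R_x^b)\ge1-\xi$ for both values of $b$. ∎

### A.5 Matching moments

*Proof of Lemma A.1.* For small $\xi$, let $\phi$ equal $0$ up to $\gamma_++2\xi$ and $1$ from $\gamma_++3\xi$ on. Let $\psi$ equal $0$ up to $\gamma_--3\xi$ and $1$ from $\gamma_--2\xi$ on. Interpolate both linearly, and put $\epsilon'=\epsilon_2+4\xi$.

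Suppose that for arbitrarily small $\xi$, some polynomial $P$ of degree less than $k$ satisfies $\phi-\epsilon'\le P\le\psi+\epsilon'$ on $[0,1]$. These polynomials are uniformly bounded, and a limit point shows that $\Delta_{k-1}\le\epsilon_2$. This contradicts our assumptions, so we can fix a $\xi$ for which no such $P$ exists.

The affine subspace $\{(P-\phi+\epsilon',\ \psi+\epsilon'-P):\deg P<k\}$ of $C[0,1]^2$ then misses the open cone of pairs of positive functions. By the Hahn–Banach and Riesz theorems, there are nonnegative measures $\nu_1,\nu_0$, not both zero, with
$$\int(P-\phi+\epsilon')\,d\nu_1+\int(\psi+\epsilon'-P)\,d\nu_0\le0\qquad\text{whenever }\deg P<k.$$
Scaling $P$ shows that $\int P\,d\nu_1=\int P\,d\nu_0$. In particular, the two masses agree and can be normalized to $1$. Taking $P=0$ gives $\int\phi\,d\nu_1-\int\psi\,d\nu_0\ge2\epsilon'$, which implies the claim. ∎

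## B Proof of Theorem 4.3

### B.1 Algorithm description

The auditor uses $m+kn$ points, with $m$ and $n$ specified below.

1. It keeps the explanations $(R_i,g_i)$ of the first $m$ points $x_i$. It divides the other points into $k$ batches of size $n$ and discards their explanations.
2. It cuts each $R_i$ into pieces of equal mass, ordered from least to most crowded.
3. It approximates the first $k$ moments of $1-2L(x)$ by combinations of multilinear forms in $f$, and estimates these forms from the batches.
4. It combines the moments using the polynomial of Definition 3.2.

### B.2 Notation

**Parameters.** Let $\epsilon\in(0,1)$ be a small constant, chosen in Section B.3. Define the constants
$$M=\lceil k^2/\epsilon\rceil,\qquad r=\lceil M/\epsilon^2\rceil,\qquad\zeta=\epsilon\,2^{-k}4^{-r},\qquad\alpha=\zeta/(3\cdot2^kM).$$
With $W=W(\alpha)$, put
$$m=\lceil\epsilon^{-2}\lambda^{-k/(k+1)}\rceil,\qquad q=\frac2\eta+e\,m^{1+\eta}W\lambda,\qquad Q=\frac{1+q}{\alpha^2},$$
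$$\beta=\min\Big(1,\frac Q{\alpha m}\Big),\qquad n=\Big\lceil\frac{M\beta^{1/k}}{\zeta^2\lambda}\Big\rceil.$$
Then $\beta\le C_\eta\big(\lambda^{k/(k+1)}+\min(1,W\lambda^{1-\eta})\big)$, so $m+kn$ satisfies the bound of the theorem.

**Pieces.** In this appendix, all densities are with respect to $\mu$ or its powers. Let $K_i=\mathbf 1_{R_i}/\mu(R_i)$, and measure crowding by $D=\sum_iK_i$. This function takes finitely many values.

Split the mass of $K_i$ into $M$ equal parts in order of increasing $D$, dividing a level set proportionally when needed. This gives probability densities $K_{(i,1)},\dots,K_{(i,M)}$, with average $K_i$, such that
$$\ell<\ell',\quad K_{(i,\ell)}(y)>0,\quad K_{(i,\ell')}(y')>0\quad\Longrightarrow\quad D(y)\le D(y').\tag{2}$$
We call $a=(i,\ell)$ a **piece** and write $g_a=g_i$. Note that $K_a\le M/\lambda$ and $\sum_aK_a=MD$. Put $u_a=\int g_aK_af\,d\mu\in[-1,1]$, so that
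$$1-2L(x_i)=\frac1M\sum_\ell u_{(i,\ell)}.\tag{3}$$

Define two matrices indexed by pieces:
$$\Gamma_{ab}=\int_{D>0}\frac{g_aK_a\,g_bK_b}{MD}\,d\mu,\qquad\Pi_{ab}=\int_{D>0}\frac{K_aK_b}{MD}\,d\mu.$$
The matrix $\Pi$ is symmetric and doubly stochastic, and $|(\Gamma^s)_{ab}|\le(\Pi^s)_{ab}$ for all integers $s\ge0$.

**Forms.** For $1\le j\le k$, $\ell\in[M]^j$ and $s\in\{0,1,\dots\}^j$, define
$$\Theta_{\ell,s}=\frac1m\sum_{i=1}^m\prod_{t=1}^j(\Gamma^{s_t}u)_{(i,\ell_t)}.$$
Expanding $u$ gives $\Theta_{\ell,s}=\int\Phi(y)f(y_1)\cdots f(y_j)\,d\mu^j(y)$ for a function $\Phi$ that the auditor knows. It satisfies $|\Phi|\le\rho$, where $\rho$ is the probability density
$$\rho(y)=\frac1m\sum_{i=1}^m\prod_{t=1}^j\kappa_{i,t}(y_t),\qquad\kappa_{i,t}=\sum_b(\Pi^{s_t})_{(i,\ell_t),b}\,K_b\le\frac M\lambda.$$
We write $\rho_J$ for its marginal on the coordinates $J\subseteq[j]$.

We call the form **admissible** if $j<k$, or if
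$$j=k,\qquad\ell_1<\ell_2<\ell_3,\qquad s_1=0,\qquad s_2,s_3\ge1.$$

### B.3 The main proof

Since $\Delta_k<\epsilon_2$, there are $\xi>0$ and a polynomial $P$ of degree at most $k$ satisfying Definition 3.2 with error $\epsilon_2-\xi$. Any number within $\xi$ of $\mathbb E_{x\sim\mu}P(L(x))$ is a successful answer. This expectation is a fixed linear combination of the moments of $1-2L(x)$ of order at most $k$.

The empirical moments $\bar u_j=\frac1m\sum_i(1-2L(x_i))^j$ have expected error at most $m^{-1/2}\le\epsilon$. Condition on $x_1,\dots,x_m$, and suppose that the event of Lemma B.2 holds. By Lemma B.5, every admissible form can be estimated with expected error at most $\epsilon4^{-r}$.

For $j<k$, equation (3) shows that $\bar u_j$ is the average of the admissible forms $\Theta_{\ell,0}$ over $\ell\in[M]^j$. It can therefore be estimated with expected error at most $\epsilon$.

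For $j=k$, at most a fraction $k^2/(2M)$ of the tuples $\ell$ have a repeated entry. By symmetry, $\bar u_k$ is within $\epsilon$ of the average of $\Theta_{\ell,0}$ over strictly increasing tuples. Define
$$\tilde u=u-(I-\Gamma)^ru=\sum_{s=1}^r(-1)^{s+1}\binom rs\Gamma^su.$$
Lemma B.1 gives $\frac1m\|u-\tilde u\|^2\le\epsilon^2$.

In each $\Theta_{\ell,0}$, replace $u$ by $\tilde u$ in the second and third factors. Since $|u_a|\le1$, the Cauchy–Schwarz inequality shows that this changes the value by at most $2\epsilon+\epsilon^2$. The result is a linear combination of admissible forms whose coefficients have absolute sum at most $4^r$. Hence $\bar u_k$ can be estimated with expected error at most $5\epsilon$.

Combining these estimates and applying Markov's inequality, the auditor fails with probability at most $C_P\,\epsilon/\xi+2/m$, where $C_P$ depends only on $P$. Since $m\ge\epsilon^{-2}$, this is at most $1/3$ for a small enough constant $\epsilon$. ∎

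### B.4 Smoothing and concentration lemmas

We first show that $\tilde u$ is close to $u$.

**Lemma B.1.** $\|(I-\Gamma)^ru\|^2\le mM/(2r)$.

*Proof.* Define $T:L^2(MD\,d\mu)\to\mathbb R^{mM}$ by $(T\varphi)_a=\int g_aK_a\varphi\,d\mu$. Jensen's inequality gives $\|T\varphi\|^2\le\sum_a\int K_a\varphi^2d\mu=\|\varphi\|^2$. The adjoint is $T^*z=\sum_az_ag_aK_a/(MD)$, so $\Gamma=TT^*$, and $\Gamma$ has its spectrum in $[0,1]$. Since $u=Tf$ and $\|f\|^2=mM$,
$$\|(I-\Gamma)^ru\|^2\le mM\max_{0\le z\le1}z(1-z)^{2r}\le\frac{mM}{2r}.\qquad∎$$

Next, we transfer the overlap bound from the population to the observed regions.

**Lemma B.2.** *With probability at least $1-2/m$, every measurable set $S$ satisfies*
$$\#\{i:\mu(S\mid R_i)\ge2\alpha\}\le Q\,(\mu(S)/\lambda)^2.$$

*Proof.* We may assume $W<\infty$. For nonempty $I\subseteq[m]$, put $U_I=\bigcup_{i\in I}R_i$ and $T_I=\sum_{i\in I}\mu(R_i)/\lambda\ge|I|$. Given $(x_i)_{i\in I}$, the events $\mu(U_I\mid R_j)\ge\alpha$ for $j\notin I$ are independent. By Definition 2.1, each has probability at most $W\lambda T_I^2$.

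A binomial variable $X$ satisfies $\Pr[X\ge z]\le(e\,\mathbb EX/z)^z$ for $z\ge\mathbb EX$. So the probability that at least $qT_I^2$ of these events occur is at most
$$(emW\lambda/q)^{qT_I^2}\le m^{-\eta qT_I^2}\le m^{-2|I|}.$$
The sum over all $I$ is $(1+m^{-2})^m-1\le2/m$. Suppose that none of these exceptions occurs.

Given $S$, start from $I=\emptyset$ and go through the indices with $\mu(S\mid R_i)\ge2\alpha$. Add $i$ to $I$ if the current $I$ has $\mu(U_I\mid R_i)<\alpha$. Each added region covers a new part of $S$ of mass at least $\alpha\mu(R_i)$, so in the end $T_I\le\mu(S)/(\alpha\lambda)$. Every skipped index has $\mu(U_I\mid R_i)\ge\alpha$ for the final $I$. The total number of indices is therefore at most $|I|+qT_I^2\le(1+q)T_I^2$. ∎

For the remaining lemmas, fix regions for which Lemma B.2 holds. A mixture of many pieces then has a small density at most of its points.

**Lemma B.3.** *Let $h=\sum_bw_bK_b$, where $w$ is a probability vector with entries at most $\theta$. If $Y$ has density $h$, then*
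$$\Pr\Big[h(Y)>\lambda^{-1}\sqrt{Q\theta/\alpha}\Big]\le3M\alpha.$$

*Proof.* The set $S$ on which $h$ exceeds this threshold has $\mu(S)\le\lambda\sqrt{\alpha/(Q\theta)}$. So at most $\alpha/\theta$ regions have $\mu(S\mid R_i)\ge2\alpha$, and their pieces have total weight at most $M\alpha$. Every other piece has $\int_SK_b\,d\mu\le2M\alpha$. ∎

The next lemma shows why two smoothed factors suffice.

**Lemma B.4.** *For an admissible form, let $Y$ have density $\rho$. With probability at least $1-\zeta$, every nonempty $J\subseteq[j]$ satisfies*
$$\rho_J(Y_J)\le\big(M\beta^{1/k}/\lambda\big)^{|J|}.$$

*Proof.* Put $Z_J=(\lambda/M)^{|J|}\rho_J(Y_J)$, with $Z_\emptyset=1$. We must show that $Z_J\le\beta^{|J|/k}$. Since $\kappa_{i,t}\le M/\lambda$, enlarging $J$ never increases $Z_J$. This settles the case $\beta=1$, so assume $\beta=Q/(\alpha m)<1$.

Generate $Y$ by choosing $i$ uniformly and then drawing the $Y_t$ independently from $\kappa_{i,t}$. For $t\notin J$, the conditional density of $Y_t$ given $Y_J$ is $\sum_bw_bK_b$, where
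$$w_b=\sum_i\Pr[i\mid Y_J]\,(\Pi^{s_t})_{(i,\ell_t),b}.$$
Suppose all $w_b\le1/(mz)$ for some $z>0$ determined by $Y_J$. Then Lemma B.3 shows that, except with probability $3M\alpha$,
$$Z_{J\cup\{t\}}\le Z_J\sqrt{\beta/z}.\tag{4}$$

*Sets with $|J|<k$.* Bayes' rule gives $\Pr[i\mid Y_J]\le1/(mZ_J)$, and the columns of $\Pi^{s_t}$ sum to one. So (4) applies with $z=Z_J$ and gives $Z_{J\cup\{t\}}\le\sqrt{\beta Z_J}$. Adding coordinates in increasing order, we obtain
$$Z_J\le\beta^{1-2^{-|J|}}\le\beta^{|J|/(|J|+1)}\le\beta^{|J|/k}.$$

*The set $J=[k]$.* Since $s_1=0$, we have $Z_{\{1\}}\le\lambda D(Y_1)/m$. Let $i$ be any index with positive posterior probability given $Y_1$, and let $a=(i,\ell_t)$ with $t\in\{2,3\}$. By (2), $D\ge D(Y_1)$ wherever $K_a>0$. Hence for every piece $b$,
$$\Pi_{ab}\le\frac{M/\lambda}{MD(Y_1)}\le\frac1{mZ_{\{1\}}}.$$
The same bound holds for $(\Pi^{s_t})_{ab}$, because $s_t\ge1$ and the columns of $\Pi^{s_t-1}$ sum to one. We can therefore use (4) with $z=Z_{\{1\}}$ twice, first to add coordinate $2$ and then coordinate $3$:
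$$Z_{[k]}\le Z_{\{1,2,3\}}\le Z_{\{1\}}\cdot\frac\beta{Z_{\{1\}}}=\beta.$$

In total we used (4) at most $2^k$ times, and $2^k\cdot3M\alpha=\zeta$. ∎

Finally, we turn these density bounds into an estimator.

**Lemma B.5.** *Every admissible form can be estimated from the batches with expected absolute error at most $\epsilon4^{-r}$.*

*Proof.* Let $G$ be the set of $y$ such that $\rho_J(y_J)\le\zeta^2n^{|J|}$ for all nonempty $J$. Put $\psi(y)=\mathbf 1_G(y)\Phi(y)f(y_1)\cdots f(y_j)$. The estimator is the average of $\psi$ over the $n^j$ tuples that take one point from each of the first $j$ batches. By Lemma B.4 and the choice of $n$, its bias is at most $\zeta$.

Let $\psi_J$ be obtained from $\psi$ by integrating out the coordinates outside $J$. Then $|\psi_J|\le\rho_J$, and $\psi_J=0$ wherever $\rho_J>\zeta^2n^{|J|}$. Thus $\int\psi_J^2\,d\mu^{|J|}\le\zeta^2n^{|J|}$.

This integral bounds the covariance of the values of $\psi$ at two tuples that share exactly the coordinates in $J$. Such pairs form at most a fraction $n^{-|J|}$ of all pairs. The variance of the estimator is therefore at most $2^k\zeta^2$, and its expected error is at most $(1+2^{k/2})\zeta\le\epsilon4^{-r}$. ∎

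### B.5 Approximate knowledge of the distribution

Suppose the auditor only has a distribution $\hat\mu$ with $|d\mu/d\hat\mu-1|\le\zeta/k$. It can run the algorithm for $\hat\mu$, with locality $\lambda/2$ and with $W$ at least twice the overlap under $\hat\mu$.

Lemma B.2 still holds because $\mu\le2\hat\mu$. In Lemma B.5, the bias grows by $O(\zeta)$ and the variance by an absolute constant factor. The local losses under $\mu$ and $\hat\mu$ differ by $O(\zeta/k)$. The other lemmas do not use the law of the sample, so the guarantee holds with adjusted constants.

For example, fix $d$ and let $\mu$ have an unknown density on the cube, with a known Lipschitz bound and a known positive lower bound. With high probability, a histogram provides such a $\hat\mu$ from a number of points independent of $\lambda$. Since $\hat\mu$ is within a constant factor of uniform, Theorem 4.4 bounds its overlap by a constant. Convex explanations can then be audited from $O(\lambda^{-k/(k+1)})$ points without being given $\mu$. Here the constant also depends on $d$ and on the two bounds for the density.

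## C Proof of Theorem 4.4

### C.1 A density estimate

**Lemma C.1.** *Let $\mu$ have log-concave density $p$. Let $R$ be convex with $\mu(R)>0$, and put $p_R=\sup_Rp$. Then for all $\theta>0$,*
$$\mu\big(\{p<\theta^24^{-d}p_R\}\mid R\big)\le\theta.$$

*Proof.* For $y_0\in R$, we have
$$\int_R\sqrt{p(y)p(y_0)}\,dy\le\int_Rp\Big(\frac{y+y_0}2\Big)dy\le2^d\mu(R).$$
Taking the supremum over $y_0$ shows that $\sqrt{p_R/p}$ has mean at most $2^d$ under $\mu(\cdot\mid R)$. Apply Markov's inequality. ∎

### C.2 Main Proof

Write $p_S=p\mathbf 1_S$ and $J=\lceil18/\alpha\rceil$. Fix $x\in H_{\alpha,\lambda}(S)$ with $p(x)>0$, and let $R\ni x$ be a convex region witnessing this. Let $h\ge1$ be the integer with
$$e^{(h-1)d}\le p_R/p(x)<e^{hd}.$$
By Lemma C.1, the set $F=\{y\in S\cap R:p(y)\ge\alpha^24^{-d-1}p_R\}$ has $\mu(F)\ge\alpha\mu(R)/2$.

**Step 1: contracted copies of $F$ must overlap.** For $0\le j<J$, define
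$$\phi_j(y)=x+e^{-j/(Jhd)}(y-x).$$
This map sends $R$ into $R$, and its Jacobian lies in $[1/e,1]$. It has the form $(1-t)y+tx$ with $t\le1/(hd)$. So for $y\in F$,
$$p(\phi_j(y))\ge p(y)\big(p(x)/p_R\big)^t\ge p(y)/e.$$

Let $q_j$ be the Lebesgue density of the image of $\mu|_F$ under $\phi_j$. Then
$$q_j(\phi_j(y))\le e\,p(y)\mathbf 1_F(y),\qquad q_j\le e^2p\mathbf 1_R,\qquad\sum_j\int q_j=J\mu(F)\ge9\mu(R).$$
Integrating the inequality $\sum_jq_j\le\max_jq_j+\sum_{i<j}\min(q_i,q_j)$ gives
$$\sum_{i<j}\int\min(q_i,q_j)\ge(9-e^2)\mu(R)\ge\lambda.\tag{5}$$

**Step 2: each overlap gives pairs of points in $S$.** For $i<j$, put $z=\phi_{j-i}(y)$, so that $\phi_i(z)=\phi_j(y)$. Using the lower bound for $p$ on $F$,
$$\min(q_i,q_j)(\phi_j(y))\le e\min\big(p(y)\mathbf 1_F(y),\,p(z)\mathbf 1_F(z)\big)\le\frac{e\,4^{d+1}}{\alpha^2p_R}\,p_S(y)\,p_S(z).$$
We change variables in (5), using that $\phi_j$ has Jacobian at most $1$. Since $p_R\ge e^{(h-1)d}p(x)$, this gives
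$$\lambda\,p(x)\le\frac{e\,4^{d+1}J}{\alpha^2\,e^{(h-1)d}}\sum_{j=1}^{J-1}\int p_S(y)\,p_S\big(x+e^{-j/(Jhd)}(y-x)\big)\,dy.\tag{6}$$

**Step 3: counting pairs.** The right side of (6) depends on $R$ only through $h$. Summing it over all $h\ge1$ gives a measurable function of $x$ that bounds $\lambda p(x)$ on the whole halo.

For fixed $y$, the map $x\mapsto x+e^{-j/(Jhd)}(y-x)$ is a homothety with ratio $1-e^{-j/(Jhd)}\ge1/(2Jhd)$. Each integral in (6) therefore integrates over $x$ to at most $(2Jhd)^d\mu(S)^2$. Hence
$$\lambda\,\mu(H_{\alpha,\lambda}(S))\le\frac{4eJ^2}{\alpha^2}(8Jd)^d\,\mu(S)^2\sum_{h\ge1}\big(he^{1-h}\big)^d.$$
Since $he^{1-h}\le1$, the last sum is at most $\sum_hhe^{1-h}<3$. This proves $W(\alpha)\le(C_\alpha d)^d$. ∎

## D Proof of Theorem 5.1

### D.1 Upper bounds

We use two classical maximal inequalities.

- For any probability measure on $\mathbb R^d$, the maximal operator over centered balls has weak type $(1,1)$ with constant at most $C^d$. This follows from the Besicovitch covering theorem (see Füredi and Loeb, 1994). Thus $\mu(H_{\alpha,\lambda}(S))\le C^d\mu(S)/\alpha$ for $\mathcal B_d^\circ$.
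- For any probability measure on $\mathbb R$, the maximal operator over intervals has weak type $(1,1)$ with constant $2$, and hence $L^2$ norm at most $4$. Under a product measure, the maximal operator over hyper-rectangles is bounded by a composition of $d$ such operators. Thus $\mu(H_{\alpha,\lambda}(S))\le16^d\mu(S)/\alpha^2$ for $\mathcal H_d$.

The halo is empty unless $\mu(S)\ge\alpha\lambda$. In both cases, it follows that $W(\alpha)\le C^d\alpha^{-3}$.

Take $\eta=1/(2k+2)$. If $C_0$ is large and $\lambda\le e^{-C_0d}$, then $W(\alpha)\le\lambda^{-\eta}$, and so $W(\alpha)\lambda^{1-\eta}\le\lambda^{k/(k+1)}$. Theorem 4.3 gives parts 1 and 2.

### D.2 Lower bound

By Lemma A.3, it suffices to construct hubs of hyper-rectangles with constant $v=s$, and then enlarge $C_0$. A slab of the cube becomes a cube after rescaling one coordinate, and extra coordinates can be left unrestricted. We may therefore work in $[0,1]^{h^3}$, for a large constant integer $h$.

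Put $\delta=h^{-2}$, $T^0=[0,1-\delta]^{h^3}$ and $T^1=[\delta,1]^{h^3}$. Both boxes have volume $v=(1-\delta)^{h^3}\le e^{-h}$, and $|T^0\cap T^1|\le v^2$. Let $S^b=T^b\setminus T^{1-b}$, and let $R_x^b$ be the smallest hyper-rectangle containing $T^b$ and $x$.

Let $V$ consist of the points outside $T^0\cup T^1$ that have at most $h^{3/2}$ coordinates outside $[\delta,1-\delta]$. The expected number of such coordinates is $2h$, so Markov's inequality gives
$$|V|\ge1-2e^{-h}-2h^{-1/2}.$$
For $x\in V$, we have $|T^b|/|R_x^b|\ge(1-\delta)^{h^{3/2}}\ge1-h^{-1/2}$. Therefore
$$|S^b|/|R_x^b|\ge(1-e^{-h})(1-h^{-1/2}).$$
For large $h$, both displayed bounds exceed $1-\xi$, where $\xi$ is the constant of Lemma A.1. This gives a $(v,v)$-hub and proves part 3. ∎
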